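# Shared Masks Are Optimal: Compression in Differentially Private Federated Learning with an Untrusted Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under secure aggregation, clients usually compress their updates with one shared linear map, because updates compressed in different ways cannot be added while encrypted. We show that differential privacy (DP) itself leaves almost nothing better. We consider all protocols in which each of $n$ clients sends one $b$-bit message, with arbitrary correlated keys, encoders and decoder. The only requirement is client-level DP against the server colluding with a small constant fraction of the clients. For every finite set of possible updates, we determine the minimax error of one-round mean estimation up to polylogarithmic factors, and show that shared masks with Gaussian noise attain it. We prove the same for top-$k$ sparse and low-rank updates. The main tool is an inequality under which a private $b$-bit message carries statistical information about only $O(b\log n)$ directions, where a non-private message can carry information about roughly $2^b$. It also implies that item counts have error $\Omega(\sqrt{n/(b\log n)})$, even with adaptive rounds of fresh clients.

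## 1 Introduction

Federated learning (FL) trains a model by averaging updates from many clients. The updates are long and sensitive, so they must be both compressed and protected. When the server is not trusted, the standard protection combines secure aggregation [2] with noise that provides client-level DP.

Hu, Guo and Gong [1] met a conflict between these goals when designing Fed-SMP. Each client would like to keep its own $k$ largest coordinates. Different clients then keep different coordinates, and secure aggregation over all $d$ coordinates removes the saving. Fed-SMP therefore gives the whole cohort one mask, drawn at random or computed from public data. Its authors leave low-rank approximation and quantization for future work.

Was it necessary to give up client-specific compression? A $k$-sparse update takes about $k\log d$ bits to describe, and secure summation is only one use of correlated keys. A better protocol might hide the supports while keeping the messages short. Earlier lower bounds do not exclude this. They assume that the server observes a single group sum [3], or that it learns nothing beyond the sum of the inputs [4]. DP implies neither assumption, and even splitting the clients into two cohorts violates both.

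We answer the question without these assumptions. Our contributions are the following.

- We prove an information inequality for every private protocol in which each client speaks once (Theorem 1). It bounds the trace of the normalized Fisher information by $O(nb\log n)$. Without privacy, the corresponding bound is $n2^b$ [11].
- We characterize the one-round minimax error for **every finite update set**, and hence for every quantizer codebook and every workload of linear queries (Theorem 2). Shared masks attain it. For large $n$, the characterization holds for every compact update set.
- We find the one-round minimax error for top-$k$ and low-rank updates, with or without public data (Theorem 3).
- We show that messages of polylogarithmic length cannot improve on local DP for frequency estimation by more than polylogarithmic factors, at constant $\epsilon$ (Corollary 1).

Section 2 collects the tools, Section 3 defines the model, and Section 4 describes the optimal scheme. Section 5 states the theorems and Section 6 compares the resulting rates. Sections 7 and 8 discuss earlier work and open cases. Complete proofs follow in the appendices.

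## 2 Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm, and $c,C$ are positive absolute constants that may change between occurrences. The notation $\tilde O$ hides a polynomial in $\log(2nd/\delta)$. We put $L=\lceil\log_2(2n)\rceil$. The Gaussian width of a set is $\omega(\mathcal T)=\mathbb E\sup_{v\in\mathcal T}\langle\zeta,v\rangle$, where $\zeta$ is standard Gaussian.

**Definition 1 (Indistinguishability [6]).** Two laws $\mathsf P,\mathsf Q$ are $(\epsilon,\delta)$-indistinguishable if every event $E$ satisfies $\mathsf P(E)\le e^\epsilon\mathsf Q(E)+\delta$ and $\mathsf Q(E)\le e^\epsilon\mathsf P(E)+\delta$.

This relation is preserved by common post-processing and by mixtures.

**Lemma 1 (Gaussian Mechanism [6]).** Let $0<\epsilon\le1$, $0<\delta<1$, $\|v-v'\|\le\Delta$ and $\sigma\ge4\Delta\sqrt{\ln(2/\delta)}/\epsilon$. Then $\mathcal N(v,\sigma^2I)$ and $\mathcal N(v',\sigma^2I)$ are $(\epsilon,\delta)$-indistinguishable.

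**Lemma 2 (I-MMSE Identity [7]).** Suppose that a bounded random vector $Y$ takes at most $2^b$ values conditionally on $\mathcal C$. Let $\xi_u=uY+\beta_u$, where $\beta$ is an independent standard Brownian motion, and let
$$\operatorname{mmse}(u)=\mathbb E\big\|Y-\mathbb E[Y\mid\mathcal C,\xi_{[0,u]}]\big\|^2 .$$
This function is nonincreasing, and $\int_0^\infty\operatorname{mmse}(u)\,du\le2b\ln2$.

**Lemma 3 (Matrix Deviation [8]).** Let $A$ be a uniformly random $N\times d$ sign matrix, and let $\mathcal T$ be a symmetric subset of the ball of radius 2. For every $u\ge0$, with probability at least $1-2e^{-u^2}$,
$$\sup_{v\in\mathcal T}\big|\|Av\|-\sqrt N\|v\|\big|\le C(\omega(\mathcal T)+u).$$

## 3 System Modeling and Problem Formulation

### 3.1 Problem Formulation

Let $\mathcal X\subset\mathbb R^d$ be a compact set of possible updates. Client $i\in[n]$ holds $x_i\in\mathcal X$. The updates are independent samples from an unknown law $P$, and the server wants its mean $\mu$. A public dataset $S_0$ of $n_0\ge0$ further samples is known to everyone.

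A *protocol* fixes a partition of the clients into cohorts $\mathcal W^1,\dots,\mathcal W^T$. In round $t$, a trusted dealer draws a key $R_0^t$ for the server and keys $(R_i)_{i\in\mathcal W^t}$ for the cohort. Their joint law is arbitrary, and they include all private and public coins. The keys of different rounds are independent of each other and of the data.

Client $i\in\mathcal W^t$ sends
$$M_i=\operatorname{Enc}_i(x_i,R_i,S_{t-1})\in\{0,1\}^b,$$
and the server's view becomes $S_t=(S_{t-1},R_0^t,(M_i)_{i\in\mathcal W^t})$. The server finally outputs $\hat\mu(S_T)$. The *risk* of the protocol is $\sup_P\mathbb E\|\hat\mu-\mu\|^2$.

### 3.2 Attack Model

As in [1], the adversary is an honest-but-curious server that may collude with some clients.

**Definition 2 (Private Protocol).** Let $0<\eta\le1$. A protocol is $(\epsilon,\delta,\eta)$-private if the following holds for every public dataset, every $B\subseteq[n]$ with $|B|<\eta n$, and every $i\notin B$. For any two input vectors that differ only in $x_i$, the two laws of $(S_T,(R_j)_{j\in B})$ are $(\epsilon,\delta)$-indistinguishable.

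Let $\mathcal R_1(\mathcal X)$ be the infimum of the risk over private protocols with $T=1$. Let $\mathcal R_*(\mathcal X)$ be the infimum over all $T$.

### 3.3 Protocols Covered by the Model

The model contains sequential local DP, secure aggregation with any compressor, overlapping secure sums within a round, secret masks, and secret client sampling. It also contains one pass of Fed-SMP with fresh cohorts and either mask rule. No algebraic structure is imposed on the messages.

Privacy is information-theoretic. A system that uses cryptography only to generate its correlated keys is modeled by giving it ideal keys. Shufflers, multiple servers, computational encodings of the inputs, and clients who speak repeatedly are outside the model.

## 4 Shared-Mask Aggregation

Algorithm 1 follows the order used by Fed-SMP: mask, clip, perturb, aggregate. It applies the masks to random linear features of the update, and gives different groups different masks. Its ingredients are known [1], [3], [15]. Our contribution is to show that no other protocol does substantially better.

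> **Algorithm 1: Shared-Mask Aggregation**
>
> **Require:** an update set $\mathcal X$ in the unit ball, and a feature count $N$.
>
> **Parameters:** $\Lambda=\lceil\sqrt{2\ln(2n)}\rceil$; $Q$ is the least power of two with $Q\ge4n\Lambda$; $q=\min\{N,\lfloor b/\log_2Q\rfloor\}$; $G=\lceil N/q\rceil$; $r=\lfloor n/G\rfloor$; $\sigma=8\Lambda\sqrt{q\ln(2/\delta)}/\epsilon$. If $r=0$, output $0$.
>
> **Setup:**
> 1. Publish a uniformly random matrix $A\in\{\pm1\}^{N\times d}$.
> 2. Partition its rows into $G$ masks of size at most $q$. Assign each mask to a separate group of $r$ clients.
> 3. For each group, draw a vector from $\mathcal N(0,\sigma^2I)$ and round it to an integer vector $Z$. Give the group uniform keys modulo $Q$, conditioned to sum to $Z$.
>
> **Client $i$ executes:**
>
> 4. Keep the coordinates of $Ax_i$ in the group's mask, and clip each to $[-\Lambda,\Lambda]$.
> 5. Round each coordinate without bias to an adjacent integer. Add the key modulo $Q$ and send the result.
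>
> **Server executes:**
>
> 6. Add each group's messages, take representatives in $[-Q/2,Q/2)$, and divide by $r$. Concatenate the results into $y\in\mathbb R^N$.
> 7. Return a minimizer $\hat\mu$ of $\|y-Av\|$ over $v\in\operatorname{conv}\mathcal X$.

A *shared-mask scheme* decomposes the updates into orthogonal subspaces. In each subspace it runs a translated and rescaled copy of Algorithm 1 on separate clients, or uses the public sample mean, or returns a constant. Such a scheme takes one round and is private against coalitions of every size (Lemma 6).

## 5 Main Theoretical Results

**Assumption 1.** We have $0<\epsilon\le1$, $0\le\delta\le1/(5000nL)$, $b\ge1$ and $0\le n_0\le n$.

**Assumption 2 (for the upper bounds only).** We have $\delta>0$ and $b\ge CL$ for a sufficiently large constant $C$.

### 5.1 Information Analysis

**Theorem 1 (Information in Private Messages).** Fix the public dataset, and run an $(\epsilon,\delta,\eta)$-private protocol with any number of rounds on independent samples from $P$. Let $\phi:\mathcal X\to\mathbb R^m$ satisfy
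$$\mathbb E_P\phi=0,\qquad\mathbb E_P\phi\phi^\top\preceq\lambda I,\qquad\|\phi\|_1\le\alpha .$$
Then every function $g=g(S_T)\in[-1,1]^m$ satisfies
$$\sum_{i=1}^n\mathbb E\langle\phi(x_i),g\rangle\le14\sqrt{\frac{\lambda\,nbL}{\eta}\,\mathbb E\|g\|^2}+12nL\alpha\delta. \tag{1}$$

*Proof sketch.* Colluding clients can recompute their messages on fresh inputs and average the server's answer. This makes the remaining clients' total influence small. We then reveal the averaged answer through Gaussian noise at geometrically spaced scales. At each scale, small influence limits the dependence on $x_i$, and the message length limits the remaining uncertainty. Privacy prevents the dependence from concentrating on rare events. Appendix A has the details. ∎

To interpret (1), let $\delta=0$ and let $\phi$ be the score of a parametric model. The score of the server's view is $\mathbb E[\sum_i\phi(x_i)\mid S_T]$. Taking $g$ proportional to it gives
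$$\operatorname{tr}(\text{Fisher information of }S_T)\le196\,\lambda\,nbL/\eta .$$
This bound does not depend on $m$ or on the tails of the score. Without privacy, a bound linear in $b$ holds for subgaussian scores, but in general the dependence is $2^b$ [11]. Sending the indices of a sparse vector exploits this exponential gap. Theorem 1 shows that privacy closes it.

### 5.2 Accuracy Analysis

Define
$$U(m)=\Big(1+\frac mb\Big)\Big(\frac1n+\frac{m}{n^2\epsilon^2}\Big),\qquad V(m)=\min\Big\{U(m),\frac1{n_0}\Big\},$$
with $1/0=\infty$.

The geometry of $\mathcal X$ enters through its *greedy widths*. Among the half-differences $(x-x')/2$ with $x,x'\in\mathcal X$, choose $v_j$ farthest from the span of $v_1,\dots,v_{j-1}$, and call that distance $w_j$. Stop when all remaining distances are zero. Then $w_1\ge w_2\ge\cdots$, and there are at most $d$ terms.

**Theorem 2 (Arbitrary Update Sets).** Suppose that $\mathcal X$ has at least two points, and put
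$$\Psi=\max_j\;w_j^2\min\{1/j,\,V(j)\}.$$

1. We have $\mathcal R_1(\mathcal X)\ge c\eta\Psi/L^3$ and $\mathcal R_*(\mathcal X)\ge c\epsilon^2\eta\Psi/L^3$. The factor $\epsilon^2$ can be dropped if $d\le n\epsilon^2$.
2. If $\mathcal X$ is finite, a shared-mask scheme has risk $\tilde O(\Psi\log|\mathcal X|)$.
3. If $V(d)\le1/d$, a shared-mask scheme has risk $\tilde O(\Psi)$, whether or not $\mathcal X$ is finite.

*Proof sketch.* Group the greedy directions by the size of $w_j$. Algorithm 1 estimates the mean within each group, and each group contains a hard instance with matching error. See Appendix B. ∎

For constant $\eta$, shared masks are therefore optimal among one-round protocols, up to the stated logarithms. If $\epsilon$ is also constant, they are optimal for any number of rounds.

A finite approximation of the sparse or low-rank updates has large $\log|\mathcal X|$, so these sets need a separate statement.

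**Theorem 3 (Top-$k$ and Low-Rank Updates).** Let $\mathcal X$ be either of the following sets:

- the $k$-sparse vectors in the unit ball of $\mathbb R^d$;
- the $p\times p$ matrices of rank at most $k_0$ and Frobenius norm at most 1, with $d=p^2$ and $k=k_0p$.

Put
$$F(k,d)=\max_{1\le m\le d}\min\{1,\;k/m,\;V(m)\}.$$
Then
$$\frac{c\eta}{L}F(k,d)\le\mathcal R_1(\mathcal X)\le\tilde O(F(k,d)),$$
and a shared-mask scheme attains the upper bound. The lower bound also holds for $\mathcal R_*(\mathcal X)$ if $d\le n\epsilon^2$ or $kb\le n\epsilon^4$.

Balancing $k/m$ against the four terms of $U(m)$ gives, up to absolute constants,
$$F(k,d)\asymp\min\Bigg\{1,\;V(d),\;\frac{\sqrt k}{n\epsilon}+\sqrt{\frac{k}{nb}}+\Big(\frac{k^2}{n^2\epsilon^2b}\Big)^{1/3}\Bigg\}. \tag{2}$$

**Corollary 1 (Frequency Estimation).** Suppose that each client holds an item from $[d]$, that $n_0=0$, and that $\min\{n,d\}\ge CbL/\eta$. For every private protocol with any number of rounds, there are a dataset and an item whose estimated count has root-mean-square error at least
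$$c\sqrt{\frac{\eta n}{bL}}.$$

Appendix C proves Theorem 3 and Corollary 1.

## 6 Performance Comparison

The table compares squared errors for $k$-sparse updates in one round. It takes constant $\epsilon$ and $\eta$, no public data, $d\ge nk$ and $k\le n^2$. Logarithmic factors are omitted.

| Server | Bits per client | Optimal error | Source |
|---|---|---|---|
| Trusted | $k$ | $\sqrt k/n$ | [13] |
| Untrusted | $k$ | $n^{-1/2}+(k/n^2)^{1/3}$ | Theorem 3 |
| Untrusted | $n\sqrt k$ | $\sqrt k/n$ | Theorem 3 |

**Client-specific supports.** When $V(d)\le k/d$, sparse updates have the same minimax rate as dense ones. In higher dimension, sparsity helps because it constrains the mean, and the server can use that constraint in step 7 of Algorithm 1. The short description of an individual update gives no further gain.

**Public masks.** Public data enter (2) only through the cap $1/n_0$. In the worst case, choosing masks from public data is no better than the better of two simple options: ignoring those data, or using them alone. Gains on particular distributions, such as those reported in [1], remain possible.

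**Counts.** Local DP achieves count error $\tilde O(\sqrt n)$ with one-bit messages [14]. A shuffler permits polylogarithmic error with polylogarithmic communication [12]. By Corollary 1, a trusted dealer with polylogarithmic communication remains at the local rate.

## 7 Related Work

The closest results are by Chen, Choquette-Choo, Kairouz and Suresh [3] for means, and by Chen, Özgür, Cormode and Bharadwaj [4] for histograms. They determine the communication needed to match central DP under secure aggregation. In [3], the server sees only one group element. In [4], the keys may be arbitrarily correlated, but the messages must reveal nothing beyond the sum. Both conditions force a single message to be as long as a description of the output. Under DP alone this is false, because the server may learn different information from different groups. Our bounds assume only DP, cover general update sets, and give the error as a function of $b$.

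Sketching across several cohorts is studied in [24]. Compression amplifies privacy with a trusted server or shuffler [5], and distributed point functions [25] compress one-hot inputs when there are two non-colluding servers. Our one-round communication pattern comes from private simultaneous messages [9] and non-interactive multiparty computation [10], with DP replacing their security definitions. The lower bounds for pan-privacy and robust shuffling [21] and for Gaussian aggregation oracles [22] restrict access to the data, whereas ours restrict message length. Theorem 2 is similar in spirit to the equivalence between turnstile streaming algorithms and linear sketches [20], although the proofs are unrelated.

Several ideas in the proofs come from earlier work. Fingerprinting with Beta priors follows [26], [16], and public data were incorporated into such bounds in [23]. Conditioning on a random amount of side information follows [17], [18]. Decomposing a low-entropy law through Gaussian observations is the viewpoint of stochastic localization [19]. The decomposition into levels and the least-squares decoder follow Nikolov, Talwar and Zhang [15]. The new step is the proof of Theorem 1, which uses the colluders' keys to smooth an arbitrary decoder and then applies privacy at each scale.

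## 8 Conclusions

The shared mask of Fed-SMP was introduced for compatibility with one cryptographic primitive. We have shown that shared masks, applied to random features, are optimal up to logarithmic factors among all one-round protocols that protect clients from the server and a constant fraction of colluders.

Three cases remain open. First, our bounds weaken as $\eta\to0$, and we do not know the optimal error without collusion. Second, the term $m^2/(n^2\epsilon^2b)$ is proved only for one round, so the multi-round rates are tight only in the stated regimes. Third, the proof does not cover clients who participate repeatedly.

## Appendix A: Proof of Theorem 1

The proof uses Lemma 2 and Lemma 4. The latter is proved in Appendix D.

### A.1 Smoothing by a Coalition

Let $g_t$ be the conditional expectation of $g$ given all inputs and keys of rounds $1,\dots,t$. Later rounds use fresh inputs and keys, so $g_t$ is a function of $S_t$.

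For $B\subseteq\mathcal W^t$, let $g_{t,B}$ be the average of $g_t$ over $(x_j)_{j\in B}$, with all other inputs and all keys fixed. The messages of $B$ can be recomputed from their inputs, their keys and $S_{t-1}$. Hence $g_{t,B}$ is a function of
$$\big(S_{t-1},\;R_0^t,\;(R_j)_{j\in B},\;(M_j)_{j\in\mathcal W^t\setminus B}\big). \tag{3}$$

Partition each cohort into at most $\lceil1/\eta\rceil\le2/\eta$ cells of size at most $\lceil\eta n\rceil$. For $i\in\mathcal W^t$, let $B_i$ consist of the members of its cell with smaller index. Thus $|B_i|<\eta n$. Define
$$Y_i=g_{t,B_i},\qquad J_i=\mathbb E\|g_{t,B_i}-g_{t,B_i\cup\{i\}}\|^2 .$$
Since $Y_i$ is a conditional expectation of $g$ given variables that include $x_i$,
$$\mathbb E\langle\phi(x_i),g\rangle=\mathbb E\langle\phi(x_i),Y_i\rangle. \tag{4}$$

By orthogonality, $J_i=\mathbb E\|g_{t,B_i}\|^2-\mathbb E\|g_{t,B_i\cup\{i\}}\|^2$. The sum over a cell $B$ telescopes to
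$$\mathbb E\|g_t\|^2-\mathbb E\|g_{t,B}\|^2\le\mathbb E\|g_t\|^2-\mathbb E\|g_{t-1}\|^2,$$
because $g_{t-1}$ is a conditional expectation of $g_{t,B}$. Summing over cells and rounds gives
$$\sum_iJ_i\le\frac2\eta\,\mathbb E\|g\|^2. \tag{5}$$

### A.2 The Contribution of One Client

Fix $i\in\mathcal W^t$, and write $Y=Y_i$ and $J=J_i$. Let
$$\mathcal C=\big(S_{t-1},\;R_0^t,\;(R_j)_{j\in B_i},\;(M_j)_{j\in\mathcal W^t\setminus\{i\}}\big).$$
This variable is independent of $x_i$. By (3), $Y$ is a function of $(\mathcal C,M_i)$, so it takes at most $2^b$ values given $\mathcal C$.

Replace $x_i$ by an independent copy $x_i'$, keeping all keys and other inputs fixed. Call the resulting message $M_i'$ and the resulting vector $Y'$. We use three facts.

1. We have $\mathbb E\|Y-Y'\|^2=2J$. Indeed, given the keys and other inputs, $Y$ and $Y'$ are independent copies with mean $g_{t,B_i\cup\{i\}}$.
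2. The pair $(\mathcal C,Y')$ has the law of $(\mathcal C,Y)$ and is independent of $x_i$.
3. The laws of $(x_i,\mathcal C,Y)$ and $(x_i,\mathcal C,Y')$ are $(\epsilon,\delta)$-indistinguishable. To see this, condition on all inputs and on $x_i'$. Then $(\mathcal C,M_i)$ and $(\mathcal C,M_i')$ are the same function of the view of coalition $B_i$ on adjacent inputs.

If $J=0$, then $Y=Y'$ almost surely and $\mathbb E\langle\phi(x_i),Y\rangle=0$. Suppose that $J>0$. With an independent Brownian motion $\beta$, put
$$\xi_u=uY+\beta_u,\qquad\xi_u'=uY'+\beta_u,\qquad u_j=4^{j-L}/J\quad(0\le j\le L).$$
Define the martingale
$$a_{-1}=\mathbb E[Y\mid\mathcal C],\qquad a_j=\mathbb E[Y\mid\mathcal C,\xi_{[0,u_j]}]\quad(0\le j\le L),\qquad a_{L+1}=Y,$$
and its increments $\Delta_j=a_j-a_{j-1}$. We have $\mathbb E\langle\phi(x_i),a_{-1}\rangle=0$ and $\|\Delta_j\|_\infty\le2$. Moreover,
$$\mathbb E\|\Delta_0\|^2\le\mathbb E\|g\|^2,\qquad\mathbb E\|\Delta_j\|^2\le\operatorname{mmse}(u_{j-1})\quad(1\le j\le L+1). \tag{6}$$

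For $j\le L$, let $\mathsf P$ and $\mathsf Q$ be the laws of $(x_i,\mathcal C,\xi_{[0,u_j]})$ and $(x_i,\mathcal C,\xi'_{[0,u_j]})$. They are indistinguishable by fact 3. Regard $h=\langle\phi(x_i),\Delta_j\rangle$ as a function on their common sample space. Then $|h|\le2\alpha$, and fact 2 gives
$$\mathbb E_{\mathsf Q}h=0,\qquad\mathbb E_{\mathsf Q}h^2\le\lambda\,\mathbb E\|\Delta_j\|^2 .$$

Given everything except $\beta$, the two paths are Brownian motions with drifts $Y$ and $Y'$. Joint convexity of the squared Hellinger distance and fact 1 give
$$H^2(\mathsf P,\mathsf Q)\le\mathbb E\big[2-2e^{-u_j\|Y-Y'\|^2/8}\big]\le u_jJ/2 .$$
Lemma 4 therefore yields
$$\mathbb E\langle\phi(x_i),\Delta_j\rangle\le3\sqrt{\lambda\,(u_jJ/2)\,\mathbb E\|\Delta_j\|^2}+4\alpha\delta. \tag{7}$$

For $j=L+1$, apply Lemma 4 to the laws of $(x_i,\mathcal C,Y,\beta)$ and $(x_i,\mathcal C,Y',\beta)$, and use $\epsilon\le1$. This gives (7) with $u_{L+1}=4/J$.

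Now sum (7) over $j$, using (6), $u_j=4u_{j-1}$ and $u_0J=4^{-L}$:
$$\mathbb E\langle\phi(x_i),Y\rangle\le3\sqrt\lambda\Big(2^{-L}\sqrt{\mathbb E\|g\|^2}+\sum_{j=0}^L\sqrt{2Ju_j\operatorname{mmse}(u_j)}\Big)+4(L+2)\alpha\delta .$$
By monotonicity and Lemma 2,
$$\sum_{j=0}^Lu_j\operatorname{mmse}(u_j)\le\frac43\sum_{j=0}^L\int_{u_j/4}^{u_j}\operatorname{mmse}(u)\,du\le2b .$$
Cauchy–Schwarz now gives
$$\mathbb E\langle\phi(x_i),Y_i\rangle\le3\sqrt\lambda\Big(2^{-L}\sqrt{\mathbb E\|g\|^2}+2\sqrt{(L+1)bJ_i}\Big)+12L\alpha\delta. \tag{8}$$

### A.3 Summation over Clients

By (5), $\sum_i\sqrt{J_i}\le\sqrt{2n\,\mathbb E\|g\|^2/\eta}$. Also $n2^{-L}\le1/2$ and $L+1\le2L$. Summing (8) and using (4) gives
$$\sum_i\mathbb E\langle\phi(x_i),g\rangle\le3\sqrt{\lambda\,\mathbb E\|g\|^2}\Big(\frac12+4\sqrt{nbL/\eta}\Big)+12nL\alpha\delta .$$
Since $nbL/\eta\ge1$, this implies (1). ∎

## Appendix B: Proof of Theorem 2

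### B.1 Notation

For multi-round protocols, we omit one term of $U$ and define
$$U_0(m)=\frac1n+\frac m{nb}+\frac m{n^2\epsilon^2},\qquad V_0(m)=\min\{U_0(m),1/n_0\}.$$
The four functions $U,V,U_0,V_0$ are nondecreasing and at least $1/n$. Multiplying the argument by $a\ge1$ multiplies each of them by at most $a^2$. In particular, $\Psi\ge w_1^2/n$.

Put $\rho_\ell=2^{-\ell}w_1$. *Level $\ell$* consists of the indices $j$ with $\rho_\ell/2<w_j\le\rho_\ell$. Let $m_\ell$ be its size, and let $\Pi_\ell$ project onto the span of the corresponding Gram–Schmidt vectors of $v_1,v_2,\dots$. The greedy choice at the first index of the level shows that
$$\|\Pi_\ell(x-x')\|\le2\rho_\ell\qquad\text{for all }x,x'\in\mathcal X. \tag{9}$$

### B.2 Upper Bounds

Fix $x_0\in\mathcal X$. Assign $\lfloor n/L\rfloor\ge1$ separate clients to each nonempty level $\ell<L$. By (9), the set
$$\mathcal X_\ell=\{\Pi_\ell(x-x_0)/(2\rho_\ell):x\in\mathcal X\}$$
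lies in a unit ball of dimension $m_\ell$. Apply Lemma 6 to this set. Using fewer clients costs a factor $O(L^2)$.

If $\mathcal X$ is finite, then $\omega(\mathcal X_\ell)^2\le2\ln|\mathcal X|$. Since $F(ak,d)\le aF(k,d)$ for $a\ge1$, the error at this level is
$$\tilde O\big(\rho_\ell^2F(1,m_\ell)\log|\mathcal X|\big).$$
For $m\le m_\ell$ we have $w_m>\rho_\ell/2$. Hence $\rho_\ell^2F(1,m_\ell)\le4\Psi$.

If instead $V(d)\le1/d$, use $\omega(\mathcal X_\ell)^2\le m_\ell$. The error at this level is then $\tilde O(\rho_\ell^2V(m_\ell))$. Since $V(m_\ell)\le1/m_\ell$, this is $\tilde O(\Psi)$.

The component of $\mu-x_0$ orthogonal to these $L$ levels has norm at most $2\rho_L\le w_1/n$. Estimating it by zero adds at most $\Psi$. Summing the errors proves parts 2 and 3.

### B.3 Lower Bounds

Let $j$ attain the maximum in $\Psi$. Then $w_j^2\ge w_1^2/n>\rho_L^2$, so the indices $1,\dots,j$ lie in at most $L$ levels. Some level contains $m=\lceil j/L\rceil$ of them, and its scale $\rho=\rho_\ell$ satisfies $\rho\ge w_j$.

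Relabel these $m$ vectors, in order, as $v_a=(x_a^+-x_a^-)/2$ for $a\in[m]$. Let $O$ be the $m\times d$ matrix whose rows are their orthonormal Gram–Schmidt vectors from the original sequence. The matrix $\Gamma=(Ov_1,\dots,Ov_m)$ is triangular. Its diagonal entries exceed $\rho/2$, and its columns have norm at most $\rho$ by (9).

The singular values of $\Gamma$ therefore sum to at least $\operatorname{tr}\Gamma\ge m\rho/2$, and their squares sum to at most $m\rho^2$. Those of size at least $\rho/4$ sum to at least $m\rho/4$. By Cauchy–Schwarz, there are at least $m/16$ of them. Let $\Pi$ project onto their right singular vectors.

Use the instance of Lemma 5 with $K=1$ and $D=m$, and map the input $\pm e_a$ to $x_a^\pm$. A private protocol for $\mathcal X$ becomes a private protocol for this instance. The mean update is
$$\mu=\mu_0+\frac1m\sum_a\theta_av_a$$
for a known $\mu_0$. The estimator $\tilde\theta=m\Gamma^{-1}O(\hat\mu-\mu_0)$ satisfies
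$$\|\hat\mu-\mu\|\ge\frac1m\|\Gamma(\tilde\theta-\theta)\|\ge\frac\rho{4m}\|\Pi(\tilde\theta-\theta)\| .$$
Lemma 5 and $V(j)\le L^2V(m)$ give
$$\mathcal R_1(\mathcal X)\ge c\rho^2\min\Big\{\frac1m,\frac\eta LV(m)\Big\}\ge\frac{c\eta}{L^3}\Psi .$$

For arbitrary $T$, the same argument applies to $\Psi_0=\max_jw_j^2\min\{1/j,V_0(j)\}$. If $j\le n$, then $V(j)\le2\epsilon^{-2}V_0(j)$. If $j>n$, both minima equal $1/j$. Hence $\Psi_0\ge\epsilon^2\Psi/2$. Finally, $V(j)\le2V_0(j)$ whenever $j\le n\epsilon^2$. This proves part 1. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

### C.1 Proof of Theorem 3

For sparse vectors, $\omega(\mathcal X)\le\sqrt k\,\mathbb E\|\zeta\|_\infty\le\sqrt{2k\ln(2d)}$. For low-rank matrices, $\omega(\mathcal X)\le\sqrt{k_0}\,\mathbb E\|\zeta\|_{\rm op}\le2\sqrt k$. Lemma 6 gives the upper bound in both cases.

For the lower bound, fix $m\le d$. Put $K=\min\{k,m\}$, $D=\lfloor m/K\rfloor$ and $m'=KD\ge m/2$. Embed an input $z$ of Lemma 5 as $z/\sqrt K$ in the first $m'$ coordinates. The result is a $k$-sparse unit vector. In the matrix case, list the entries row by row. Each block then lies within $k_0$ rows, so the result has rank at most $k_0$.

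The mean update is $\theta/(D\sqrt K)$, and $D^2K=m'D$. Lemma 5 with $\Pi=I$ gives
$$\mathcal R_1(\mathcal X)\ge c\min\Big\{\frac1D,\frac\eta LV(m')\Big\}\ge\frac{c\eta}{L}\min\Big\{1,\frac km,V(m)\Big\}.$$
Now maximize over $m$.

For arbitrary $T$, the same bound holds with $V_0$. If $m\le n\epsilon^2$, then $V(m)\le2V_0(m)$. If $m>n\epsilon^2$ and $kb\le n\epsilon^4$, then $U_0(m)\ge m/(nb)\ge k/m$, so replacing $V$ by $V_0$ does not change the minimum. ∎

### C.2 Proof of Corollary 1

Take $K=1$ and $D=m=\lceil C_1bL/\eta\rceil$, with $C_1$ chosen below. For large enough $C$, the hypotheses give $2m\le d$ and $C_1m\le n$. Map $e_a$ to item $2a$ and $-e_a$ to item $2a-1$, and restrict all vectors to these $2m$ items.

The item distribution satisfies $\theta_a=m(\mu_{2a}-\mu_{2a-1})$. Let $\hat\mu$ be the estimated counts divided by $n$. By Lemma 5, some $\theta$ satisfies
$$\mathbb E\|\hat\mu-\mu\|^2\ge c\min\Big\{\frac1m,\frac{\eta m}{Lnb}\Big\}\ge\frac{cC_1}n\ge\frac4n$$
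when $C_1$ is large enough.

The empirical distribution $\bar x$ satisfies $\mathbb E\|\bar x-\mu\|^2\le1/n$. The triangle inequality in $L^2$ gives $\mathbb E\|\hat\mu-\bar x\|^2\ge1/n$. Hence, for some dataset and item, the estimated count has mean squared error at least $n/(2m)$. ∎

## Appendix D: Intermediate Results

**Lemma 4 (Comparison of Indistinguishable Laws).** Let $\mathsf P,\mathsf Q$ be $(\epsilon,\delta)$-indistinguishable, with $\epsilon\le1$. Let $p,q$ be their densities with respect to a common measure, and put $H^2=\int(\sqrt p-\sqrt q)^2$. If $|h|\le h_0$ and $\mathbb E_{\mathsf Q}h=0$, then
$$\mathbb E_{\mathsf P}h\le3\min\{\epsilon,H\}\sqrt{\mathbb E_{\mathsf Q}h^2}+2\delta h_0 .$$

*Proof.* Let $\tilde p$ be $p$ clipped pointwise to $[e^{-\epsilon}q,e^\epsilon q]$. Indistinguishability gives $\int|p-\tilde p|\le2\delta$. Therefore
$$\mathbb E_{\mathsf P}h\le\int h(\tilde p-q)+2\delta h_0 .$$
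We have $|\tilde p-q|\le(e^\epsilon-1)q\le2\epsilon q$. Since $\tilde p$ lies between $p$ and $q$, we also have
$$|\tilde p-q|\le(1+\sqrt e)\sqrt q\,|\sqrt p-\sqrt q| .$$
Apply Cauchy–Schwarz with each of these bounds. ∎

For the next lemma, divide $m=KD$ coordinates into $D$ consecutive blocks of size $K$. An input is a vector $z\in\{0,\pm1\}^m$ whose support is exactly one block. For $\theta\in[-1,1]^m$, the law $P_\theta$ chooses a uniform block and fills it with independent signs of means $\theta_a$.

**Lemma 5 (Hard Instance).** Let $\Pi$ be an orthogonal projection of rank at least $m/16$. Every private protocol on these inputs and every estimator $\tilde\theta(S_T)$ satisfy
$$\sup_\theta\mathbb E\|\Pi(\tilde\theta-\theta)\|^2\ge c\,mD\min\Big\{\frac1D,\frac\eta LV_0(m)\Big\}.$$
If $T=1$, the same holds with $V$ in place of $V_0$.

*Proof.* Let $s\ge1$ be an integer with $sD\ge n_0$. Draw the $\theta_a$ independently with density proportional to $(1-\theta_a^2)^{s-1}$. Then $\mathbb E\theta_a^2=1/(2s+1)$. Suppose that, under this prior,
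$$\mathbb E\|\Pi(\tilde\theta-\theta)\|^2\le\frac m{192s}. \tag{10}$$
We show that this forces $sD$ to be small.

*Step 1: side information.* Generate a sequence of extra observations, independent given $\theta$. Each consists of a uniform coordinate $a$ and a sign of mean $\theta_a$. The protocol does not see them. For $0\le\tau<sm$, let $\mathcal I_\tau$ consist of the public dataset and the first $\tau$ extra observations. Put
$$\bar\theta^\tau=\mathbb E[\theta\mid\mathcal I_\tau],\qquad\hat\theta^\tau=\mathbb E[\theta\mid\mathcal I_\tau,S_T].$$

Let $\nu_a$ be the number of signs for coordinate $a$ in $\mathcal I_\tau$. It is independent of $\theta$, and $\mathbb E\nu_a=n_0/D+\tau/m\le2s$. By Beta conjugacy, $\bar\theta_a^\tau$ is the sum of these signs divided by $2s+\nu_a$. The Beta variance formula and Jensen's inequality give
$$\mathbb E(\theta_a-\bar\theta^\tau_a)^2=\mathbb E\frac{2s}{(2s+1)(2s+\nu_a)}\ge\frac1{6s}.$$

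The coordinates of $\theta$ are independent given $\mathcal I_\tau$, so $\mathbb E\|\Pi(\theta-\bar\theta^\tau)\|^2\ge m/(96s)$. The posterior mean $\hat\theta^\tau$ does at least as well as $\tilde\theta$ in (10). By orthogonality,
$$\mathbb E\|\hat\theta^\tau-\bar\theta^\tau\|^2\ge\mathbb E\|\Pi(\hat\theta^\tau-\bar\theta^\tau)\|^2\ge\frac m{192s}. \tag{11}$$

*Step 2: accuracy forces correlation.* Define $\phi_\theta(z)_a=z_a-|z_a|\theta_a$. Under $P_\theta$, this vector has mean zero, covariance at most $I/D$, and $\ell_1$ norm at most $2K$.

Given $\mathcal I_\tau$, all client inputs and all keys, the posterior mean of $\theta_a$ is
$$\frac{(2s+\nu_a)\bar\theta_a^\tau+\sum_iz_{ia}}{2s+\nu_a+\sum_i|z_{ia}|}.$$
Equivalently, $\sum_i\phi_\theta(z_i)_a-(2s+\nu_a)(\theta_a-\bar\theta_a^\tau)$ has conditional mean zero. Multiply by $\hat\theta_a^\tau$, take expectations, and sum over $a$. With (11), this gives
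$$\Phi_\tau:=\sum_i\mathbb E\langle\phi_\theta(z_i),\hat\theta^\tau\rangle=\sum_a\mathbb E\big[(2s+\nu_a)(\hat\theta_a^\tau-\bar\theta_a^\tau)^2\big]\ge\frac m{96}. \tag{12}$$

*Step 3: three bounds for every $T$.* We have $\hat\theta^0\in[-1,1]^m$ and $\mathbb E\|\hat\theta^0\|^2\le m/s$. Cauchy–Schwarz gives
$$\Phi_0\le m\sqrt{\frac n{sD}}. \tag{13}$$

Next, condition on $\theta$ and the public dataset. Compare $(z_i,S_T)$ with $(z_i,S_T')$, where $S_T'$ is the view when client $i$ uses an independent copy of its input. Lemma 4 applies to $h=\langle\phi_\theta(z_i),\hat\theta^0\rangle$. Averaging with Jensen's inequality and summing over $i$ gives
$$\Phi_0\le3n\epsilon\sqrt{\frac m{sD}}+4nK\delta. \tag{14}$$

Under the same conditioning, Theorem 1 applies with $g=\hat\theta^0$, $\lambda=1/D$ and $\alpha=2K$. After averaging,
$$\Phi_0\le14\sqrt{\frac{nbLm}{\eta sD}}+24nLK\delta. \tag{15}$$

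*Step 4: a further bound for $T=1$.* Let $S^{-i}$ be the server's view without $M_i$, and put
$$\Delta_{i,\tau}=\hat\theta^\tau-\mathbb E[\theta\mid\mathcal I_\tau,S^{-i}].$$
Given $\theta$, the input $z_i$ is independent of $(\mathcal I_\tau,S^{-i})$. Hence $\hat\theta^\tau$ may be replaced by $\Delta_{i,\tau}$ in the $i$th term of $\Phi_\tau$. Apply Lemma 4 as in (14), now conditionally on $(\theta,\mathcal I_\tau)$:
$$\Phi_\tau\le3\epsilon\sum_i\sqrt{\mathbb E\|\Delta_{i,\tau}\|^2/D}+8nK\delta .$$

By Pinsker's inequality, the mutual information between $M_i$ and the next extra observation, given $(\mathcal I_\tau,S^{-i})$, is at least $\mathbb E\|\Delta_{i,\tau}\|^2/(2m)$. By the chain rule, these mutual informations sum over $\tau$ to at most $b\ln2$. Thus the average of $\mathbb E\|\Delta_{i,\tau}\|^2$ over $0\le\tau<sm$ is at most $2b/s$. It follows that
$$\frac1{sm}\sum_{\tau<sm}\Phi_\tau\le3n\epsilon\sqrt{\frac{2b}{sD}}+8nK\delta. \tag{16}$$

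*Step 5: choice of $s$.* By Assumption 1, every term containing $\delta$ in (14)–(16) is at most $m/192$. Comparing (13)–(15) with (12) gives
$$\frac1{sD}\ge c\max\Big\{\frac1n,\frac m{n^2\epsilon^2},\frac{\eta m}{nbL}\Big\}\ge c_1\frac\eta LU_0(m)$$
for an absolute constant $c_1>0$. When $T=1$, (16) adds the term $m^2/(n^2\epsilon^2b)$ to the maximum, so $U$ may replace $U_0$.

Choose the least integer $s\ge1$ with $sD\ge n_0$ for which this inequality fails. Then (10) is false, and
$$sD\le D+n_0+\frac L{c_1\eta U_0(m)},$$
again with $U$ in place of $U_0$ if $T=1$. The risk under the prior exceeds $mD/(192sD)$, which proves the lemma. ∎

**Lemma 6 (Guarantee of Algorithm 1).** Under Assumptions 1 and 2, Algorithm 1 uses at most $b$ bits per client and is $(\epsilon,\delta,1)$-private. Suppose that $\mathcal X$ lies in the unit ball of $\mathbb R^d$ and that $k\ge\max\{1,\omega(\mathcal X)^2\}$. Then Algorithm 1 with a suitable $N$, the zero estimate, or the public sample mean has risk $\tilde O(F(k,d))$. The condition $n_0\le n$ is not needed here.

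*Proof.* Each message has at most $q\log_2Q\le b$ bits.

For privacy, reveal $A$ and all keys and rounding coins except those of client $i$. These are independent of the noise $Z$ of its group. Given them, its message is a known shift of its rounded vector plus $Z$, reduced modulo $Q$. Any two rounded vectors are within distance $2\Lambda\sqrt q$. Rounding the Gaussian commutes with integer shifts, so privacy follows from Lemma 1, post-processing, and mixing over the client's rounding coins.

For accuracy, first suppose that $r\ge1$. Each coordinate of $y-A\mu$ has four sources of error.

- Sampling has mean square at most $1/r$.
- Clipping has mean square at most $4e^{-\Lambda^2/2}\le2/n$, by Hoeffding's inequality for a row of $A$.
- Unbiased rounding has mean square at most $1/(4r)$.
- Noise and modular reduction change the group sum by at most $3|Z_j|$. Indeed, the noiseless sum has magnitude at most $Q/4$. There is no wraparound if $|Z_j|<Q/4$, and the error is always at most $3Q/4$.

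We have $1/r\le2G/n$, $qG\le2N$ and $G=\tilde O(1+N/b)$. Therefore
$$\frac1N\mathbb E\|y-A\mu\|^2\le C\Big(\frac1r+\frac{\sigma^2}{r^2}\Big)=\tilde O(U(N)). \tag{17}$$

The least-squares step gives $\|A(\hat\mu-\mu)\|\le2\|y-A\mu\|$. Apply Lemma 3 to $\mathcal T=\operatorname{conv}\mathcal X-\operatorname{conv}\mathcal X$ with $u^2=\ln(2n)$. With probability at least $1-1/n$,
$$\|\hat\mu-\mu\|^2\le\frac8N\|y-A\mu\|^2+\frac{C(k+\ln(2n))}N .$$
The squared error never exceeds 4, so the exceptional event adds at most $4/n$. By (17), the risk is $\tilde O(U(N)+k/N)$.

Alternatively, take $N=\lceil C(d+\ln(2n))\rceil$ and apply Lemma 3 to the unit sphere. With probability at least $1-1/n$, every $v$ satisfies $\|Av\|\ge\sqrt N\|v\|/2$. The risk is then $\tilde O(U(d))$. If $r=0$ for either choice of $N$, then $U(N)\ge c/L$, so the zero output meets the same bounds.

It remains to choose between these options. Let $F^\circ=\max_{m\le d}\min\{1,k/m,U(m)\}$, and recall that the zero estimate has risk at most 1.

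- If $U(d)\le k/d$, then $F^\circ\ge\min\{1,U(d)\}$, and the second option or the zero estimate suffices.
- Otherwise, let $N\le d$ be the least integer with $U(N)>k/N$. If $N=1$, then $F^\circ=1$. If $N>1$, then $F^\circ\ge\min\{1,U(N-1)\}\ge\min\{1,U(N)/4\}$, and the first option or the zero estimate suffices.

Finally, the public sample mean has risk at most $1/n_0$, and $F(k,d)=\min\{F^\circ,1/n_0\}$. ∎
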